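\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\norm{#1}_{\mathrm F}}
\newcommand{\nuc}[1]{\norm{#1}_{S_1}}
\newcommand{\ent}[1]{\norm{#1}_{\ell_1}}
\newcommand{\row}[1]{\norm{#1}_{\mathrm{row}}}
\newcommand{\tri}[1]{\norm{#1}_{\diamond}}
\newcommand{\Inner}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\M}{\mathcal M}
\newcommand{\Oh}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb P}
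\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}

\title[Two Barriers for Exact Robust PCA]{Two Barriers for Exact Robust PCA\\ using Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Convex methods for robust PCA split the data into a matrix of small nuclear norm and a sparse corruption. Their guarantees against worst-case errors deteriorate as the rank $T$ grows. This paper bounds the errors that can be corrected exactly when the nuclear norm is replaced by an \emph{arbitrary} convex regularizer, the usual sparsity penalty is kept, and the clean data are Gaussian. For an $n\times n$ matrix of rank $T\ll n$, every regularizer fails on some fixed corruption of a fraction $(1+\delta)\sqrt{2/(\pi T)}$ of each row and column. When $\log n\ll T\ll\sqrt n/\log n$, the nuclear norm corrects each fixed corruption of a fraction $(1-\delta)\sqrt{2/(\pi T)}$ with high probability, so the threshold is sharp. When whole observations are corrupted, a regularizer that works at two weights in a fixed ratio $\Gamma>1$ withstands at most $(1+o(1))\,n/((\Gamma^2-1)T)$ outliers. The low-leverage decomposition attains this order when $\log n\ll T\ll n$.
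\end{abstract}

\maketitle

\section{Introduction}

Robust principal component analysis (PCA) seeks a low-rank model for data that contain gross errors. Two convex programs are standard for this task. The first, due to Chandrasekaran et al.~\cite{CSPW} and Cand\`es et al.~\cite{CLMW}, targets errors in individual entries. The second is the \emph{low-leverage decomposition} (LLD) of McCoy and Tropp~\cite{MT}, found independently by Xu, Caramanis, and Sanghavi~\cite{XCS}, which targets errors in whole observations. Both programs promote low rank through the nuclear norm, and both can recover the model exactly.

Against worst-case errors, the established guarantees for a model of rank $T$ allow a corrupted fraction of order $1/T$~\cite{CJSC,HKZ,XCS}. It is natural to blame the nuclear norm. Its dual norm is the largest standard deviation of a projection of the data, and the standard deviation is not robust. The other proposal in~\cite{MT} shows that the largest mean absolute deviation has a good semidefinite relaxation, so one could regularize with the dual of that norm instead. One could also try the max-norm~\cite{SS}, or a gauge designed for the distribution of the clean data. How much can a better regularizer achieve?

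We answer this question for Gaussian data by proving one barrier for each type of error. The barriers apply to every convex regularizer, whether or not it can be computed. For corrupted entries, we locate the threshold for exact recovery together with its constant. It has order $1/\sqrt T$, and the nuclear norm attains it over a polynomial range of ranks. For corrupted observations, the order $1/T$ cannot be improved unless the admissible range of the weight collapses.

\subsection{The Data Model}\label{sec:model}

The data matrix $\mat X$ has $n$ rows, one for each observation, and $p$ columns. It is a corrupted copy of a clean matrix $\mat P_0$ of rank $T\le n$. Let $\mat A$ be an $n\times T$ matrix with independent standard normal entries. When entries are corrupted, we take $p=n$ and
\begin{equation}\label{eq:model1}
 \mat P_0=\mat A\mat B^*,\qquad\text{$\mat B$ an independent copy of $\mat A$.}
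\end{equation}
When observations are corrupted, we allow any $p>T$ and take
\begin{equation}\label{eq:model2}
 \mat P_0=\mat A\mat V^*,\qquad\text{$\mat V$ an independent, uniformly random $p\times T$ orthonormal frame.}
\end{equation}
In the second model, the clean observations are standard normal vectors in the subspace $L=\operatorname{range}(\mat V)$.

A \emph{regularizer} is any convex function $R:\R^{n\times p}\to\R\cup\{+\infty\}$. It may depend on the dimensions, the rank, and the number of errors, but not on the data. We assume no symmetry or homogeneity. A \emph{solution} of a program is a minimizer with a finite objective value.

\subsection{Corrupted Entries}

Write $\ent{\mat C}$ for the sum of the absolute entries of $\mat C$, and consider
\begin{equation}\label{eq:ent}
 \text{minimize}\quad R(\mat P)+\lambda\ent{\mat C}\qquad\text{subject to}\quad \mat P+\mat C=\mat X.
\end{equation}
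As in~\cite{MT}, we call this program N+L1 when $R$ is the nuclear norm. The program \emph{corrects} a matrix $\mat C_0$ if $(\mat P_0,\mat C_0)$ is a solution for $\mat X=\mat P_0+\mat C_0$. We say that $\mat C_0$ has \emph{density} $\eps$ if no row or column has more than $\eps n$ nonzero entries. The locations, signs, and sizes of these entries are arbitrary, but they are fixed before $\mat P_0$ is drawn. The critical density is
\[
 \eps_T=\sqrt{\frac{2}{\pi T}}.
\]
Fix $\delta\in(0,1)$. Our main result, Theorem~\ref{thm:ent}, states that for every $R$ and $\lambda$ there is a corruption of density about $(1+\delta)\eps_T$ that is corrected with probability only $\Oh(T/n)$. Theorem~\ref{thm:nl1} is the converse. When $\log n\ll T\ll \sqrt n/\log n$, N+L1 with a suitable weight corrects each corruption of density $(1-\delta)\eps_T$ with probability tending to one. In this range of ranks, no convex regularizer beats the nuclear norm even by a constant factor.

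\subsection{Corrupted Observations}

Write $\row{\mat C}$ for the sum of the Euclidean norms of the rows of $\mat C$, and consider
\begin{equation}\label{eq:row}
 \text{minimize}\quad R(\mat P)+\gamma\row{\mat C}\qquad\text{subject to}\quad \mat P+\mat C=\mat X.
\end{equation}
This is the LLD when $R$ is the nuclear norm. An adversary inspects $\mat P_0$ and replaces $m$ of its rows. The weight must be large enough that clean data are left alone, yet small enough that the outliers cannot pull the rows of $\mat P$ out of $L$. Suppose that, with probability tending to one, the first demand is met at a weight $\gamma$ and the second at the weight $\Gamma\gamma$, where $\Gamma>1$ is fixed. Theorem~\ref{thm:row} shows that
\[
 m\le\frac{1+o(1)}{\Gamma^2-1}\cdot\frac nT .
\]
For $\Gamma\ge\sqrt2$ and $\log n\ll T\ll n$, the LLD meets both demands with $m=(1-o(1))\,n/(\Gamma^2T)$.

This barrier does not reflect a lack of information. Any other $T$-dimensional subspace contains at most $T-1$ clean observations, so the data determine $L$ whenever $m<(n-T+1)/2$.

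\subsection{Road map}

Sections~\ref{sec:ent} and~\ref{sec:row} establish the two barriers and compare them with the nuclear norm. Both proofs rest on one observation: a Gaussian matrix of rank $T$, slightly shrunk and then corrupted, is an average of rank-$T$ matrices that are no more variable than the original. Section~\ref{sec:prev} discusses earlier work and the scope of our results. The Appendix contains the analysis of N+L1.

\subsection{Notation}

All matrices are real, and $\mat A^*$ is the transpose of $\mat A$. The $i$th row of $\mat A$, viewed as a column vector, is $\vec a_i$, and the $t$th column is $\vec a^{(t)}$. The submatrix with rows in a set $J$ is $\mat A_J$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, while $\fro{\cdot}$ and $\nuc{\cdot}$ are the Frobenius and nuclear norms. The function $\sgn$ acts entrywise, and $\circ$ is the entrywise product. We write $a\ll b$ for $a=o(b)$ as $n\to\infty$.

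We use the following standard estimates~\cite[Thm.~II.13]{DS}.

\begin{fact}\label{fact:gauss}
Let $\mat G$ be an $N\times T$ standard normal matrix. Then $\E\norm{\mat G}\le\sqrt N+\sqrt T$. Except with probability $\mathrm e^{-u^2/2}$, we have $\norm{\mat G}\le\sqrt N+\sqrt T+u$. If $N\ge T$, the least singular value is at least $\sqrt N-\sqrt T-u$, except with the same probability.
\end{fact}

\section{The Barrier for Corrupted Entries}\label{sec:ent}

Exact recovery forces the optimal value of~\eqref{eq:ent} to rise at the greatest possible rate when the corruption is added. We show that no convex function can rise this fast, on average, in the direction of a block-diagonal sign matrix of density above $\eps_T$.

\subsection{The Value Function}\label{sec:value}

A general regularizer may behave wildly, so we work with the optimal value
\[
 f(\mat X)=\inf\nolimits_{\mat P}\ \bigl[R(\mat P)+\lambda\ent{\mat X-\mat P}\bigr].
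\]
We may assume that the program has a solution for at least one input, since otherwise it corrects nothing. The triangle inequality then shows that $f$ is finite everywhere and that
\begin{equation}\label{eq:lip}
 \abs{f(\mat X)-f(\mat X')}\le\lambda\ent{\mat X-\mat X'}.
\end{equation}
The function $f$ is convex because it is a partial minimum of a jointly convex function. Moreover, $f\le R$. Therefore, if the program corrects $\mat C_0$, then
\begin{equation}\label{eq:rise}
 f(\mat P_0+\mat C_0)=R(\mat P_0)+\lambda\ent{\mat C_0}\ge f(\mat P_0)+\lambda\ent{\mat C_0}.
\end{equation}

\subsection{Hiding a Sign in a Normal Variable}

The first lemma exchanges a small part of a normal variable for a random sign. The exchange preserves the variance to first order as $\rho\to1$, which is the source of the sharp constant.

\begin{lemma}\label{lem:hide}
Let $g$ be standard normal, and let $y$ be an independent uniform sign. For $\rho\in(0,1)$, set $s=\rho\sqrt{1-\rho^2}$. Every convex Lipschitz function $\varphi:\R\to\R$ satisfies $\E\varphi(\rho g+sy)\le\E\varphi(g)$.
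\end{lemma}

\begin{proof}
Put $k=s/\rho^2$, so that $k^2=\rho^{-2}-1$. The density of $\rho g+sy$ relative to the standard normal law is a function $r(x)$ proportional to $\cosh(kx)\,\mathrm e^{-k^2x^2/2}$. It decreases with $\abs x$ because $\tanh u\le u$ for $u\ge0$. The even part $\psi$ of $\varphi$ is convex, so it is nondecreasing in $\abs x$. Oppositely monotone functions of $\abs g$ have nonpositive covariance. Hence
\[
 \E\varphi(\rho g+sy)=\E[\psi(g)r(g)]\le\E\psi(g)\cdot\E r(g)=\E\varphi(g).\qedhere
\]
\end{proof}

\subsection{Trading Signal for Corruption}

Fix an integer $d$ with $1\le d\le n$. Let $K=\lfloor n/d\rfloor$, and choose disjoint sets $I_1,\dots,I_K\subset\{1,\dots,n\}$ of size $d$. Note that $Kd\ge n/2$. Let $\vec y_k,\vec z_k\in\R^n$ have independent uniform signs on $I_k$ and zeros elsewhere, independently of $\mat P_0$. Our corruption is a multiple of
\[
 \mat\Delta=\sum\nolimits_{k=1}^K\vec y_k\vec z_k^* .
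\]
This matrix has density $d/n$, and $\ent{\mat\Delta}=Kd^2$.

\begin{proposition}\label{prop:trade}
Let $f$ be a convex function that satisfies~\eqref{eq:lip}, and let $\mat P_0$ follow~\eqref{eq:model1}. With $\rho$ and $s$ as in Lemma~\ref{lem:hide},
\[
 \E f(\mat P_0+s^2\mat\Delta)\le\E f(\mat P_0)+2\lambda(1-\rho)\,Kd\,n\,\eps_T .
\]
\end{proposition}

\begin{proof}
Let $\mat D$ be the diagonal matrix with entries $\rho$ on $\bigcup_kI_k$ and $1$ elsewhere. For $t\in\{1,\dots,T\}$ and $\vec\xi\in\{\pm1\}^K$, define $\mat P^{t,\vec\xi}$ by changing the $t$th column of each factor of $\mat P_0=\mat A\mat B^*$ as follows:
\[
 \vec a^{(t)}\longmapsto\mat D\vec a^{(t)}+s\sum\nolimits_k\xi_k\vec y_k,\qquad
 \vec b^{(t)}\longmapsto\mat D\vec b^{(t)}+s\sum\nolimits_k\xi_k\vec z_k .
\]
For fixed $(t,\vec\xi)$, the entries of the new factors are independent, and each altered entry has the law of $\rho g+sy$. The quantity $f(\mat A\mat B^*)$ is a convex Lipschitz function of any single entry of $\mat A$ or $\mat B$. We apply Lemma~\ref{lem:hide} to one entry at a time to obtain $\E f(\mat P^{t,\vec\xi})\le\E f(\mat P_0)$.

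Now average the matrices $\mat P^{t,\vec\xi}$ over $t$ and $\vec\xi$. The terms that are linear in $\vec\xi$ cancel, as do the terms $\xi_k\xi_l\,\vec y_k\vec z_l^*$ with $k\ne l$. The average is therefore
\[
 \bar{\mat P}=\mat P_0-T^{-1}(\mat P_0-\mat D\mat P_0\mat D)+s^2\mat\Delta,
\]
and convexity gives $\E f(\bar{\mat P})\le\E f(\mat P_0)$.

It remains to pay for the shrinkage. We have $1-[\mat D]_{ii}[\mat D]_{jj}\le(1-[\mat D]_{ii})+(1-[\mat D]_{jj})$, and each entry of $\mat P_0$ satisfies $\E\abs{\Inner{\vec a_i,\vec b_j}}=\sqrt{2/\pi}\,\E\norm{\vec b_j}\le T\eps_T$. Thus
\[
 T^{-1}\E\ent{\mat P_0-\mat D\mat P_0\mat D}\le2(1-\rho)\,Kd\,n\,\eps_T ,
\]
and the claim follows from~\eqref{eq:lip}.
\end{proof}

\subsection{Every Regularizer Fails above $\eps_T$}

\begin{theorem}\label{thm:ent}
Let $\mat P_0$ follow~\eqref{eq:model1}, let $\delta\in(0,1]$, and let $d$ be an integer with $(1+\delta)\eps_Tn\le d\le n$. For every regularizer $R$ and every $\lambda>0$, there is a fixed matrix $\mat C_0$ of density $d/n$ such that
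\[
 \prob\bigl(\text{the program~\eqref{eq:ent} corrects }\mat C_0\bigr)\le\frac{c\,T}{\delta^4\,n},
\]
where $c$ is an absolute constant. The same bound holds for every matrix with the same sign pattern as $\mat C_0$.
\end{theorem}

\begin{proof}
Take $\rho=1-\delta/12$. By Proposition~\ref{prop:trade}, we can fix a realization of $\mat\Delta$ so that the matrix $\mat C_0=s^2\mat\Delta$ and the random variable $Y=f(\mat P_0+\mat C_0)-f(\mat P_0)$ satisfy
\[
 \E Y\le\frac{2\lambda(1-\rho)Kd^2}{1+\delta}\le2\lambda(1-\rho)Kd^2\,(1-\delta/2).
\]
Observe that $s^2=\rho^2(1+\rho)(1-\rho)\ge2\rho^3(1-\rho)\ge2(1-\rho)(1-\delta/4)$. If the program corrects $\mat C_0$, then~\eqref{eq:rise} gives $Y\ge\lambda s^2Kd^2$, and so
\begin{equation}\label{eq:gap}
 Y-\E Y\ge2\lambda(1-\rho)Kd^2\cdot\frac\delta4\ge\frac{\lambda\,nd\,\delta^2}{48}.
\end{equation}

Next, we bound the variance. By~\eqref{eq:lip}, a change from $\mat A$ to $\mat A'$ alters $Y$ by at most
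\[
 2\lambda\ent{(\mat A-\mat A')\mat B^*}\le2\lambda n\norm{\mat B}\fro{\mat A-\mat A'}.
\]
The symmetric bound holds for $\mat B$. The Gaussian Poincar\'e inequality $\Var Y\le\E\norm{\nabla Y}^2$ now yields $\Var Y\le8\lambda^2n^2\E\norm{\mat A}^2$. The same inequality gives $\Var\norm{\mat A}\le1$, so Fact~\ref{fact:gauss} implies $\E\norm{\mat A}^2\le5n$. By Chebyshev's inequality, the event~\eqref{eq:gap} has probability at most $40\cdot48^2\,n/(\delta^4d^2)$. Since $d^2\ge2n^2/(\pi T)$, this proves the first claim.

If $\sgn\mat C_0'=\sgn\mat C_0$, then $\ent{\mat C_0'-\mat Z}$ and $\ent{\mat C_0-\mat Z}$ differ by a constant for all small $\mat Z$. A local minimum of a convex function is global, so the program corrects both matrices or neither.
\end{proof}

\subsection{The Nuclear Norm Succeeds below $\eps_T$}

\begin{theorem}\label{thm:nl1}
Let $\mat P_0$ follow~\eqref{eq:model1} with $\log n\ll T\ll\sqrt n/\log n$. Fix $\delta\in(0,1)$, and set $\lambda=(1+\delta)/(\eps_Tn)$. For each fixed matrix $\mat C_0$ of density $(1-\delta)\eps_T$, the pair $(\mat P_0,\mat C_0)$ is the unique solution of N+L1 with probability $1-o(1)$. The $o(1)$ term does not depend on $\mat C_0$.
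\end{theorem}

The proof appears in the Appendix. The weight is of order $\sqrt T/n$, far below the value $1/\sqrt n$ recommended for random errors~\cite{CLMW}. At this weight, the usual dual certificate is not available, because a constant fraction of the entries in the polar factor of $\mat P_0$ exceed $\lambda$. We start instead from a multiple of $\sgn\mat P_0$. Its component along $\mat P_0$ carries the Gaussian coefficient $\sqrt{2/\pi}$, and the rest is negligible in spectral norm. The same coefficient governs the randomized rounding in~\cite{MT}.

\section{The Barrier for Corrupted Observations}\label{sec:row}

We turn to the program~\eqref{eq:row} and the model~\eqref{eq:model2}. A replaced observation cannot be restored, so the goal is to recover the subspace $L$.

\subsection{Two Demands on the Weight}

We say that the weight $\gamma$ \emph{fits} $\mat P_0$ if $(\mat P_0,\mathbf 0)$ is a solution of~\eqref{eq:row} for $\mat X=\mat P_0$. A weight \emph{withstands $m$ outliers} at $\mat P_0$ if, for every $\mat X$ that differs from $\mat P_0$ in at most $m$ rows, the program with that weight has a solution $(\mat P,\mat C)$ in which the rows of $\mat P$ lie in $L$.

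These demands are deliberately weak, and neither one requires uniqueness. In particular, the useless regularizer $R=\gamma\row{\cdot}$ meets both at the single weight $\gamma$ for every $m$. To exclude such ties, we impose the demands at two different weights. Any program that recovers exactly throughout an interval of weights passes this test.

\subsection{The Range of Admissible Weights}

\begin{theorem}\label{thm:row}
Let $\mat P_0$ follow~\eqref{eq:model2}, let $R$ be a regularizer, and let $\gamma>0$, $\Gamma>1$, and $1\le m\le n$. Suppose that, on an event of probability at least $1-\eta$, the weight $\gamma$ fits $\mat P_0$ and the weight $\Gamma\gamma$ withstands $m$ outliers at $\mat P_0$. Then
\[
 (1-\eta)\sqrt{\Gamma^2-1}\le\bigl(1+\Gamma\sqrt\eta\bigr)\sqrt{\frac{n}{mT}} .
\]
\end{theorem}

\begin{proof}
Assume $\eta<1$, and call the event $\mathcal G$. Let $f$ be the optimal value of~\eqref{eq:row} at the weight $\Gamma\gamma$. As in Section~\ref{sec:value}, the function $f$ is convex and $\Gamma\gamma$-Lipschitz for the norm $\row\cdot$. Write $f'(\mat Z)$ for its one-sided derivative at $\mat P_0$ in the direction $\mat Z$. This is a sublinear function of $\mat Z$.

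Let $\vec y\in\R^n$ have independent uniform signs in its first $m$ entries and zeros elsewhere, and let $\mat J$ be the projector onto these $m$ coordinates. Given $\mat V$, draw a uniform unit vector $\vec e\in L^\perp$. The objects $\mat A$, $\vec y$, and $(\mat V,\vec e)$ are independent. Set
\[
 \kappa=\sqrt{m/n}\qquad\text{and}\qquad\mat S=\frac1{2T}\,(\kappa\Id+\kappa^{-1}\mat J)\,\mat P_0 .
\]
We first claim that
\begin{equation}\label{eq:kink}
 \E f'(\vec y\vec e^*)\le\E f'(\mat S).
\end{equation}
For a small angle $\alpha>0$, put $\rho=\cos\alpha$, $s=\cos\alpha\sin\alpha$, and $\beta=\kappa\alpha$. For $t\le T$ and $\xi=\pm1$, define $\mat P^{t,\xi}$ by changing the $t$th column of each factor of $\mat P_0=\mat A\mat V^*$:
\[
 \vec a^{(t)}\longmapsto\bigl(\Id-(1-\rho)\mat J\bigr)\vec a^{(t)}+\xi s\,\vec y,\qquad
 \vec v^{(t)}\longmapsto(\cos\beta)\,\vec v^{(t)}+\xi(\sin\beta)\,\vec e .
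\]
Since $(\mat V,\vec e)$ is a uniform $(T+1)$-frame, the new right factor is a uniform $T$-frame. It is independent of the new left factor. Lemma~\ref{lem:hide}, applied to one entry at a time, gives $\E f(\mat P^{t,\xi})\le\E f(\mat P_0)$. The average of the matrices $\mat P^{t,\xi}$ over $t$ and $\xi$ is
\[
 \bar{\mat P}=\mat P_0-\frac1T\bigl[(1-\cos\beta)\Id+(1-\rho)(\cos\beta)\mat J\bigr]\mat P_0+s(\sin\beta)\,\vec y\vec e^*,
\]
and $\E f(\bar{\mat P})\le\E f(\mat P_0)$ by convexity. As $\alpha\to0$, the matrix $(\bar{\mat P}-\mat P_0)/(\kappa\alpha^2)$ tends to $\vec y\vec e^*-\mat S$. Because $f$ is Lipschitz, dominated convergence yields $\E f'(\vec y\vec e^*-\mat S)\le0$. Sublinearity now gives~\eqref{eq:kink}.

Next, we bound the right-hand side of~\eqref{eq:kink}. On $\mathcal G$, the weight $\gamma$ fits $\mat P_0$, which means that
\begin{equation}\label{eq:fit}
 R(\mat P)\ge R(\mat P_0)-\gamma\row{\mat P-\mat P_0}\quad\text{for all }\mat P.
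\end{equation}
It follows that $f(\mat P_0)=R(\mat P_0)$ and that $f(\mat X)\ge f(\mat P_0)-\gamma\row{\mat X-\mat P_0}$ for all $\mat X$. In particular, $-f'(-\mat S)\le\gamma\row{\mat S}$. For each $\mat V$, the convex function $\mat A\mapsto f(\mat A\mat V^*)$ is differentiable almost everywhere. The rows of $\mat S$ lie in $L$, so $f'(\mat S)=-f'(-\mat S)$ almost surely. Thus $f'(\mat S)\le\gamma\row{\mat S}$ almost surely on $\mathcal G$, while $f'(\mat S)\le\Gamma\gamma\row{\mat S}$ always. Minkowski's inequality gives
\[
 \bigl(\E\row{\mat S}^2\bigr)^{1/2}\le\frac{\kappa n+m/\kappa}{2T}\,\sqrt T=\sqrt{mn/T}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
 \E f'(\mat S)\le\gamma\bigl(1+\Gamma\sqrt\eta\bigr)\sqrt{mn/T}.
\end{equation}

Last, we bound the left-hand side. On $\mathcal G$, for each $u>0$, the input $\mat X=\mat P_0+u\vec y\vec e^*$ has a solution at the weight $\Gamma\gamma$ in which the rows of $\mat P$ lie in $L$. Let $r_i$ be the norm of the $i$th row of $\mat P-\mat P_0$. Since $\vec e\perp L$, inequality~\eqref{eq:fit} implies
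\[
 f(\mat X)-f(\mat P_0)\ge\gamma\sum\nolimits_i\Bigl(\Gamma\sqrt{r_i^2+u^2y_i^2}-r_i\Bigr)\ge\gamma\,mu\sqrt{\Gamma^2-1},
\]
where the second step is Cauchy--Schwarz in the plane. Hence $f'(\vec y\vec e^*)\ge\gamma m\sqrt{\Gamma^2-1}$ on $\mathcal G$. Off $\mathcal G$, the average of $f'(\vec y\vec e^*)$ over $\vec y$ is nonnegative by symmetry and sublinearity. Therefore $\E f'(\vec y\vec e^*)\ge(1-\eta)\gamma m\sqrt{\Gamma^2-1}$. Combine this bound with~\eqref{eq:kink} and~\eqref{eq:upper}.
\end{proof}

When $\eta$ is negligible, the conclusion reads $\Gamma^2\le1+n/(mT)$. A program of the form~\eqref{eq:row} that handles a constant fraction of outliers must then have its weight tuned to a relative precision of $\Oh(1/T)$.

\subsection{The Low-Leverage Decomposition is Nearly Optimal}

The \emph{leverage scores} of a matrix are the diagonal entries of the projector onto its column space. The next result is a form of the recovery theorem of Xu et al.~\cite{XCS} with the constants that our comparison needs. The use of a restricted problem in the proof is theirs.

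\begin{proposition}\label{prop:lld}
Let $R$ be the nuclear norm. Suppose that $\mat P_0$ has row space $L$ and leverage scores at most $\mu$. Every weight with $\gamma^2\ge\mu$ fits $\mat P_0$. If $2\mu\le\gamma^2<1/m$ and $\mat X$ differs from $\mat P_0$ in at most $m$ rows, then in every solution of~\eqref{eq:row} the matrix $\mat P$ has row space $L$ and agrees with $\mat P_0$ on the uncorrupted rows.
\end{proposition}

\begin{proof}
If $\norm{\mat Q}\le1$ and the rows of $\mat Q$ have norm at most $\gamma$, then $\Inner{\mat Q,\mat X}$ is a lower bound for the objective. The first claim follows when we take $\mat Q$ to be the polar factor of $\mat P_0$.

For the second claim, let $O$ index the corrupted rows and $I$ the others. Deleting the rows in $O$ from an orthonormal basis for the column space of $\mat P_0$ leaves a Gram matrix with eigenvalues at least $1-m\mu>1/2$. So $\mat X_I$ has row space $L$, and its leverage scores are less than $2\mu\le\gamma^2$.

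Minimize the objective over matrices $\mat P$ with $\mat P_I=\mat X_I$ and all rows in $L$. Let $\mat P=\mat U\mat\Sigma\widehat{\mat V}^*$ be the compact SVD of a minimizer. On matrices with rows in $L$, the nuclear norm is differentiable at $\mat P$ with gradient $\mat U\widehat{\mat V}^*$. Thus, for each $i\in O$, there is a subgradient of $\gamma\norm\cdot$ at $\vec x_i-\vec p_i$ of the form $\vec q_i=\widehat{\mat V}\vec u_i+\vec w_i$ with $\vec w_i\perp L$. It follows that $\norm{\mat U_O}^2+\norm{\mat W_O}^2\le m\gamma^2<1$. In terms of $\mat G=\mat U_I^*\mat U_I=\Id-\mat U_O^*\mat U_O$, this says that $\norm{\mat W_O}^2\norm{\mat G^{-1}}<1$.

Define $\mat W_I=-\mat U_I\mat G^{-1}\mat U_O^*\mat W_O$ and $\mat Q=\mat U\widehat{\mat V}^*+\mat W$. Then $\mat U^*\mat W=\mathbf 0$ and $\mat W\widehat{\mat V}=\mathbf 0$, while
\[
 \norm{\mat W}^2=\norm{\mat W_O^*(\Id+\mat U_O\mat G^{-1}\mat U_O^*)\mat W_O}\le\norm{\mat W_O}^2\norm{\mat G^{-1}}<1 .
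\]
For $i\in I$,
\[
 \norm{\vec q_i}^2\le\vec u_i^*\bigl[\Id+\norm{\mat W_O}^2\,\mat G^{-2}(\Id-\mat G)\bigr]\vec u_i\le\vec u_i^*\mat G^{-1}\vec u_i<\gamma^2,
\]
because the last quadratic form is a leverage score of $\mat X_I$. Hence $\Inner{\mat Q,\mat X}$ is a lower bound for the objective, and $(\mat P,\mat X-\mat P)$ attains it. Every solution $(\mat P',\mat C')$ therefore satisfies $\Inner{\mat Q,\mat P'}=\nuc{\mat P'}$ and $\Inner{\mat Q,\mat C'}=\gamma\row{\mat C'}$. The two strict inequalities force the rows of $\mat P'$ into $L$ and give $\mat C'_I=\mathbf 0$.
\end{proof}

In the model~\eqref{eq:model2} with $\log n\ll T\ll n$, Fact~\ref{fact:gauss} lets us take $\mu=(1+o(1))T/n$ with probability $1-o(1)$. For $\Gamma\ge\sqrt2$, apply Proposition~\ref{prop:lld} at the weights $\sqrt\mu$ and $\Gamma\sqrt\mu$. The LLD then meets the hypotheses of Theorem~\ref{thm:row} with $m=(1-o(1))\,n/(\Gamma^2T)$. For fixed $\Gamma$, no regularizer improves on this number by more than the factor $\Gamma^2/(\Gamma^2-1)+o(1)$.

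\subsection{Extension to Relaxations of the Projector}

The methods in~\cite{LMTZ,ZL} do not decompose the data. They minimize $\sum_i\norm{\mat M\vec x_i}+R(\mat M)$ over symmetric matrices $\mat M$, and they seek $L$ as the null space of the solution. If $R$ is invariant, a simpler average gives a barrier for this family, even when the observations are normalized.

\begin{proposition}
Let $R$ be convex and invariant under orthogonal conjugation. Suppose the data consist of $n-m$ unit vectors in a $T$-dimensional subspace $L$ and $m$ copies of a unit vector $\vec e\perp L$. If $m>n/(T+1)$, then no solution has null space $L$.
\end{proposition}

\begin{proof}
If $\mat M$ has null space $L$, its loss is $m\norm{\mat M\vec e}>0$. Average the conjugates of $\mat M$ over the orthogonal group of $L\oplus\R\vec e$. This does not increase $R$. The average acts on $L\oplus\R\vec e$ as the scalar $\vec e^*\mat M\vec e/(T+1)$, so its loss is at most $n\norm{\mat M\vec e}/(T+1)<m\norm{\mat M\vec e}$.
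\end{proof}

\section{Previous Work}\label{sec:prev}

Most of the literature analyzes one program at a time. We describe the closest results, and then we delimit our own.

\subsection{Guarantees for the nuclear norm}

Chandrasekaran et al.~\cite{CSPW} give deterministic conditions for N+L1. Hsu, Kakade, and Zhang~\cite{HKZ} and Chen et al.~\cite{CJSC} allow arbitrary corruptions whose density has order $1/T$, up to incoherence factors. Those results hold for every incoherent matrix and permit the corruption to depend on it. Theorem~\ref{thm:nl1} gains a factor of order $\sqrt T$ and identifies the constant, but it needs Gaussian factors and a corruption that is fixed in advance. When the locations of the errors are uniformly random, a constant density can be corrected~\cite{CLMW}.

The leverage interpretation of the LLD is due to McCoy and Tropp~\cite{MT}. Xu et al.~\cite{XCS} prove exact recovery for an outlier fraction of order $1/T$ under incoherence. Maunu and Lerman~\cite{ML} compare the tolerance of several subspace estimators to adversarial outliers.

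\subsection{Limits of convex regularization}

Sharp thresholds are known for demixing with given convex penalties when one signal is subjected to a uniformly random rotation of the ambient space~\cite{ALMT,MT2}. Oymak et al.~\cite{OJFEH} show that combinations of norms are inefficient for simultaneously structured signals. Closest in spirit to our work are Celentano and Montanari~\cite{CM}, who bound the performance of convex penalties in regression with a Gaussian design, and Traonmilin, Gribonval, and Vaiter~\cite{TGV}, who prove that the $\ell_1$ and nuclear norms optimize certain restricted-isometry criteria. We know of no earlier barrier for robust PCA that covers all convex regularizers. The loss functions here are not invariant under left rotations, so one cannot simply average $R$ to reduce to functions of the singular values.

\subsection{Other barriers}

Our second barrier resembles the classical bound of order $1/p$ on the breakdown point of monotone $M$-estimators of scatter~\cite{Mar}. Hardt and Moitra~\cite{HM} give a worst-case computational barrier for subspace recovery under the small-set expansion hypothesis. Our bounds need no complexity assumption, and they hold for Gaussian data.

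\subsection{Scope}

Theorems~\ref{thm:ent} and~\ref{thm:row} concern exact recovery by a single program of the form~\eqref{eq:ent} or~\eqref{eq:row}. They do not cover approximate recovery, other penalties on $\mat C$, or regularizers that depend on the data. Nor do they cover general polynomial-time methods. For instance, the sum-of-squares algorithms of Bakshi and Kothari~\cite{BK} handle a constant fraction of outliers among Gaussian observations. We do not know whether Theorem~\ref{thm:nl1} extends to all ranks $1\ll T\ll n$, or whether a finely tuned program~\eqref{eq:row} with unique solutions can withstand $m\gg n/T$ outliers.

\appendix

\section{Proof of Theorem~\ref{thm:nl1}}

We construct a dual certificate by repairing an approximate one with a Neumann series, in the manner of~\cite{CLMW,HKZ}. The approximate certificate and the norm in which the series converges are the new ingredients.

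Set $\eps=(1-\delta)\eps_T$, and let $\Omega$ be the support of $\mat C_0$. Let $\mat P_0=\mat U\mat\Sigma\mat V^*$ be the compact SVD, and let $\M$ be the space of matrices $\mat U\mat G^*+\mat H\mat V^*$. The projector onto $\M$ is
\begin{equation}\label{eq:proj}
 \Pi_\M\mat Z=\mat U(\mat Z^*\mat U)^*+(\mat Z\mat V)\mat V^*-\mat U(\mat U^*\mat Z\mat V)\mat V^* .
\end{equation}
The complementary projector $\Pi_{\M^\perp}$ does not increase the spectral norm. The map $\Pi_\Omega$ keeps only the entries in $\Omega$. All estimates below are uniform in $\mat C_0$.

Write $\vec a_i=\sqrt T\,\sigma_i\hat{\vec a}_i$ and $\vec b_j=\sqrt T\,\tau_j\hat{\vec b}_j$, where $\hat{\vec a}_i$ and $\hat{\vec b}_j$ are uniform unit vectors independent of the radii $\sigma_i$ and $\tau_j$. We have $\log n\ll T\ll\eps n$. Fact~\ref{fact:gauss} and a union bound show that, with probability $1-o(1)$:
\begin{enumerate}
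\item[(G1)] All the radii $\sigma_i$ and $\tau_j$ equal $1+o(1)$.
\item[(G2)] All singular values of $\mat A$ and $\mat B$ equal $\sqrt n+\Oh(\sqrt T)$. Hence $\norm{\Id-\mat\Sigma/n}=\Oh(\sqrt{T/n})$.
\item[(G3)] All rows of $\mat U$ and $\mat V$ have squared norm at most $\mu=(1+o(1))T/n$.
\item[(G4)] If $J$ is the support of a row or column of $\mat C_0$, then $\norm{\mat U_J}^2$ and $\norm{\mat V_J}^2$ are at most $\eps'=(1+o(1))\eps$.
\end{enumerate}
For (G3) and (G4), note that $\mat U$ equals $\mat A$ times a matrix of norm $(1+o(1))/\sqrt n$, and likewise for $\mat V$ and $\mat B$.

\subsection{A contraction}

For $\mat Y\in\M$, let $\tri{\mat Y}$ be the least number $u$ for which
\[
 \mat Y=\mat U\mat G^*+\mat H\mat V^*+\mat U\mat K\mat V^*\quad\text{with}\quad
 \max\nolimits_j\norm{\vec g_j}\le u,\quad\max\nolimits_i\norm{\vec h_i}\le u,\quad\fro{\mat K}\le2u/\sqrt\mu .
\]
This is a norm on $\M$. Under (G3),
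\begin{equation}\label{eq:diamond}
 \max\nolimits_{ij}\abs{[\mat Y]_{ij}}\le4\sqrt\mu\,\tri{\mat Y}\qquad\text{and}\qquad\fro{\mat Y}=\Oh(\sqrt n)\,\tri{\mat Y}.
\end{equation}

\begin{lemma}\label{lem:contract}
Under \textup{(G3)} and \textup{(G4)}, for large $n$, every $\mat Y\in\M$ satisfies $\tri{\Pi_\M\Pi_\Omega\mat Y}\le0.9\,\tri{\mat Y}$.
\end{lemma}

\begin{proof}
Take a representation of $\mat Y$ with $u=1$, and put $\mat Z=\Pi_\Omega\mat Y$. We use~\eqref{eq:proj} as the representation of $\Pi_\M\mat Z$. If $J$ is the support of column $j$ of $\mat C_0$, then row $j$ of $\mat Z^*\mat U$ equals
\[
 \mat U_J^*\bigl(\mat U_J\vec g_j+\mat H_J\vec v_j+\mat U_J\mat K\vec v_j\bigr).
\]
Its norm is at most $\eps'+\sqrt{\eps'\cdot\eps n\cdot\mu}+2\eps'$. The rows of $\mat Z\mat V$ obey the same bound.

Working column by column, we also have $\fro{\mat U^*\Pi_\Omega(\mat U\mat G^*)}\le\eps'\fro{\mat G}\le\eps'\sqrt n$. In the same way, $\fro{\Pi_\Omega(\mat H\mat V^*)\mat V}\le\eps'\sqrt n$ and $\fro{\mat U^*\Pi_\Omega(\mat U\mat K\mat V^*)}\le\eps'\fro{\mat K}$. Therefore
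\[
 \tfrac12\sqrt\mu\,\fro{\mat U^*\mat Z\mat V}\le\eps'\sqrt{n\mu}+\eps' .
\]
Both bounds equal $\eps\sqrt T+o(1)$, and $\eps\sqrt T<\sqrt{2/\pi}<0.8$.
\end{proof}

\subsection{An approximate certificate}

We need deterministic weights that compensate for the entries in $\Omega$.

\begin{lemma}\label{lem:weights}
For large $n$, there is a matrix $\mat W$ that vanishes on $\Omega$, has entries $1+\Oh(\eps)$ off $\Omega$, and has all row and column sums equal to $n$.
\end{lemma}

\begin{proof}
Start from the indicator matrix of $\Omega^c$, and let $\mat E_{ij}$ denote a matrix unit. For each $(i,j)\in\Omega$, add the average of $\mat E_{il}+\mat E_{kj}-\mat E_{kl}$ over the pairs $(k,l)$ for which all three positions avoid $\Omega$. This average has the same row and column sums as $\mat E_{ij}$, and it involves at least $(1-3\eps)n^2$ pairs. A given position occurs at most $\eps n^2$ times in each of the three roles. Its entry therefore changes by at most $3\eps/(1-3\eps)$.
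\end{proof}

Let $\mat\Xi$ be the matrix with entries $\zeta_{ij}=\sqrt T\Inner{\hat{\vec a}_i,\hat{\vec b}_j}$, which have unit variance, and put $c_T=\E\abs{\zeta_{11}}$. The variable $\sigma_1\zeta_{11}$ is standard normal, and its factors are independent. Hence $c_T\ge\sqrt{2/\pi}$, and the moments of $\abs{\zeta_{11}}$ of order $r\ge2$ are at most the normal ones. Define
\[
 \theta=\frac{\sqrt T}{\lambda nc_T}\le\frac1{1+\delta}\qquad\text{and}\qquad
 \mat Z_0=\sgn\mat C_0+\theta\,\mat D_\sigma(\mat W\circ\sgn\mat\Xi)\mat D_\tau ,
\]
where $\mat D_\sigma$ and $\mat D_\tau$ are the diagonal matrices of radii. Since $\mat P_0=\sqrt T\,\mat D_\sigma\mat\Xi\mat D_\tau$, the error matrix $\mat N=\mat Z_0-\mat P_0/(\lambda n)$ has the form
\[
 \mat N=\sgn\mat C_0+\theta\,\mat D_\sigma\mat F\mat D_\tau,\qquad\text{where}\quad\mat F=\mat W\circ\sgn\mat\Xi-c_T\mat\Xi .
\]

\begin{lemma}\label{lem:spec}
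With probability $1-o(1)$, we have $\norm{\mat N}\le\eps n+o(n/\sqrt T)$.
\end{lemma}

\begin{proof}
The Schur test gives $\norm{\sgn\mat C_0}\le\eps n$. By (G1) and Markov's inequality, it suffices to prove that $\E\norm{\mat F}^4=o(n^4/T^2)$. Put $h(\zeta)=\sgn\zeta-c_T\zeta$, and let $\mathbf 1$ be the matrix of ones. Then
\[
 \mat F=\mat W\circ h(\mat\Xi)+c_T(\mat W-\mathbf 1)\circ\mat\Xi .
\]
Up to a bounded scalar, each term has the form $\mat\Theta\circ k(\mat\Xi)$. Here $\mat\Theta$ is deterministic with bounded entries, and the function $k$ satisfies $\E k(\zeta_{11})^2\le1$ and $\E k(\zeta_{11})^4=\Oh(1)$. Let $\mathcal K$ be the integral operator on the unit sphere, with its uniform probability measure, whose kernel is $k(\sqrt T\Inner{\hat{\vec a},\hat{\vec b}})$. For $i\ne i'$ and $j\ne j'$,
\[
 \E\bigl[k(\zeta_{ij})\,k(\zeta_{ij'})\,k(\zeta_{i'j'})\,k(\zeta_{i'j})\bigr]=\trace\mathcal K^4\in[0,\norm{\mathcal K}^2].
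\]
There are at most $2n^3$ other quadruples of indices. Let $\ell$ bound the absolute row and column sums of $\mat\Theta$. We expand the sum of the fourth powers of the singular values to reach
\[
 \E\norm{\mat\Theta\circ k(\mat\Xi)}^4=\Oh\bigl(\norm{\mathcal K}^2\,n\ell^3+n^3\bigr).
\]

By the Funk--Hecke formula, $\mathcal K$ acts as a scalar on the spherical harmonics of each degree. The squared eigenvalues, counted with multiplicity, sum to $\E k(\zeta_{11})^2\le1$. For $k(\zeta)=\zeta$, only degree one occurs, so $\norm{\mathcal K}^2=1/T$. In this case $\ell=\Oh(\eps n)$. The function $h$ is odd and orthogonal to $\zeta$, so it involves only degrees three and higher. These spaces have dimension at least $\binom{T+2}3-T\ge T^3/6$, which gives $\norm{\mathcal K}^2\le6/T^3$. In this case $\ell=n$. Altogether,
\[
 \E\norm{\mat F}^4=\Oh\bigl(\eps^3n^4/T+n^4/T^3+n^3\bigr)=o(n^4/T^2),
\]
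because $\eps=\Oh(T^{-1/2})$ and $T^2\ll n$.
\end{proof}

\begin{lemma}\label{lem:tangent}
With probability $1-o(1)$, we have $\tri{\Pi_\M\mat N}=\Oh(\sqrt T\log n)$.
\end{lemma}

\begin{proof}
Rotation invariance gives $\E[\zeta_{ij}\hat{\vec b}_j\mid\vec a_i]=\hat{\vec a}_i/\sqrt T$ and $\E[\sgn(\zeta_{ij})\hat{\vec b}_j\mid\vec a_i]=c_T\hat{\vec a}_i/\sqrt T$. Since $\E\vec b_j=\mathbf 0$ and $\E\tau_j^2=1$, Lemma~\ref{lem:weights} implies
\begin{equation}\label{eq:center}
 \sum\nolimits_j\E\bigl[[\mat N]_{ij}\vec b_j\bigm|\vec a_i\bigr]=\theta c_T\sigma_i\hat{\vec a}_i\sum\nolimits_j\bigl([\mat W]_{ij}-1\bigr)=\mathbf 0 .
\end{equation}
The analogous identity holds for columns.

Condition on a vector $\vec a_i$ with $\sigma_i\le2$. Row $i$ of $\mat N\mat B$ is then a sum of the independent vectors $\vec x_j=[\mat N]_{ij}\vec b_j$, and the sum has mean zero by~\eqref{eq:center}. Take $r=\lceil\log n\rceil\le T$. The $L_r$ norm of $\tau_j^2$ is $\Oh(1)$, so the $L_r$ norm of $\norm{\vec x_j}$ is $\Oh(\sqrt{rT})$. Symmetrization, the Khintchine inequality in Hilbert space, and Minkowski's inequality yield
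\[
 \Bigl(\E\bigl\|\textstyle\sum_j\vec x_j\bigr\|^r\Bigr)^{1/r}\le2\sqrt r\,\Bigl(\sum_j\bigl(\E\norm{\vec x_j}^r\bigr)^{2/r}\Bigr)^{1/2}=\Oh(r\sqrt{nT}).
\]
The norm of the row exceeds $\mathrm e^2$ times this bound with probability at most $n^{-2}$. Take a union bound, and use (G1) and (G2). With probability $1-o(1)$, every row of $\mat N\mat V$ has norm $\Oh(\sqrt T\log n)$. The same holds for $\mat N^*\mat U$.

Next, write $\mat A^*\mat N\mat B=\sum_{ij}\mat\Psi_{ij}$ with $\mat\Psi_{ij}=[\mat N]_{ij}\vec a_i\vec b_j^*$. By~\eqref{eq:center} and its analog, the sum does not change when we replace $\mat\Psi_{ij}$ by
\[
 \mat\Psi_{ij}-\E[\mat\Psi_{ij}\mid\vec a_i]-\E[\mat\Psi_{ij}\mid\vec b_j]+\E\mat\Psi_{ij}.
\]
These centered terms are pairwise orthogonal in $L_2$, and each has second moment at most $\E\fro{\mat\Psi_{ij}}^2=\Oh(T^2)$. Thus $\E\fro{\mat A^*\mat N\mat B}^2=\Oh(n^2T^2)$. Markov's inequality and (G2) show that $\fro{\mat U^*\mat N\mat V}=\Oh(T\log n)$ with probability $1-o(1)$. Since $\sqrt\mu\,T\log n=o(\sqrt T)$, the representation~\eqref{eq:proj} proves the claim.
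\end{proof}

\subsection{The exact certificate}

\begin{proof}[Proof of Theorem~\ref{thm:nl1}]
We work on the event where (G1)--(G4) and the conclusions of Lemmas~\ref{lem:spec} and~\ref{lem:tangent} hold. Define
\[
 \mat Y_0=\lambda^{-1}\mat U(\Id-\mat\Sigma/n)\mat V^*-\Pi_\M\mat N .
\]
By (G2) and (G3), the first term equals $\mat U\mat G^*$ for a matrix $\mat G$ whose rows have norm $\Oh(\sqrt T)$. So $\tri{\mat Y_0}=\Oh(\sqrt T\log n)$. By Lemma~\ref{lem:contract}, the series $\mat Y=\sum_{k\ge0}(\Pi_\M\Pi_\Omega)^k\mat Y_0$ converges. Its sum satisfies $\Pi_\M\Pi_{\Omega^c}\mat Y=\mat Y_0$ and $\tri{\mat Y}\le10\,\tri{\mat Y_0}$. Since $T\log n\ll\sqrt n$, the bounds~\eqref{eq:diamond} show that the entries of $\mat Y$ are $o(1)$ and that $\fro{\mat Y}=o(n/\sqrt T)$.

Set $\mat Q=\lambda(\mat Z_0+\Pi_{\Omega^c}\mat Y)=\mat P_0/n+\lambda(\mat N+\Pi_{\Omega^c}\mat Y)$. On $\Omega$, this matrix agrees with $\lambda\sgn\mat C_0$. Off $\Omega$, its entries have magnitude at most $\lambda(\theta+o(1))<\lambda$. Furthermore,
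\[
 \Pi_\M\mat Q=\mat U\mat V^*\qquad\text{and}\qquad
 \norm{\Pi_{\M^\perp}\mat Q}\le\lambda\bigl(\eps n+o(n/\sqrt T)\bigr)=1-\delta^2+o(1)<1 .
\]
For any matrix $\mat Z$, the subgradient inequalities for the two norms read
\begin{align*}
 \nuc{\mat P_0+\mat Z}&\ge\nuc{\mat P_0}+\Inner{\mat U\mat V^*,\mat Z}+\nuc{\Pi_{\M^\perp}\mat Z},\\
 \ent{\mat C_0-\mat Z}&\ge\ent{\mat C_0}-\Inner{\sgn\mat C_0,\mat Z}+\ent{\Pi_{\Omega^c}\mat Z}.
\end{align*}
Substitute $\mat U\mat V^*-\lambda\sgn\mat C_0=\Pi_{\Omega^c}\mat Q-\Pi_{\M^\perp}\mat Q$. The objective at $(\mat P_0+\mat Z,\mat C_0-\mat Z)$ exceeds the objective at $(\mat P_0,\mat C_0)$ by at least
\[
 \bigl(1-\norm{\Pi_{\M^\perp}\mat Q}\bigr)\nuc{\Pi_{\M^\perp}\mat Z}+\sum\nolimits_{(i,j)\notin\Omega}\bigl(\lambda-\abs{[\mat Q]_{ij}}\bigr)\abs{[\mat Z]_{ij}} .
\]
This quantity is positive unless $\mat Z$ lies in $\M$ and is supported on $\Omega$. In that case $\mat Z=\Pi_\M\Pi_\Omega\mat Z$, and Lemma~\ref{lem:contract} forces $\mat Z=\mathbf 0$.
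\end{proof}

\end{document}
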